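# A Short Proof of Error Control for the Two-Stage Geometric Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aoshima and Yata (2015) proved that the multiclass geometric classifier, with adjusted cut-off points and sample sizes chosen in two stages, asymptotically keeps each misclassification rate below a prescribed level. We give a short, self-contained proof. One expansion of the classifier, valid for random sample sizes, reduces the problem to a sum of conditionally independent variables. No martingale central limit theorem, second-order analysis of the sample sizes, or division into cases is needed. The theorem follows under weaker assumptions: the pilot samples may grow arbitrarily slowly, and a comparability condition on the covariance matrices is dropped. The same expansion yields the consistency property and the asymptotic normality.

**Keywords:** Anscombe's theorem; Asymptotic normality; Geometric classifier; HDLSS; Two-stage procedure.

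**Subject Classifications:** 62H30; 62L10; 60F05.

## 1. INTRODUCTION

In gene expression studies and similar applications, a classifier must often be trained on a few dozen individuals described by thousands of variables. In this high-dimension, low-sample-size (HDLSS) setting, one would like to know how many individuals suffice for a given accuracy. Aoshima and Yata (2011) approached the question through the two-stage sampling of Stein (1945). Aoshima and Yata (2014) treated a multiclass distance-based classifier. Aoshima and Yata (2015), hereafter AY, treated the multiclass geometric classifier, which also uses differences in scale. This paper gives a simpler proof of the main result of AY, their Theorem 3.2.

Let $\pi_1,\dots,\pi_k$, with $k\ge2$ fixed, be $p$-variate populations with means $\mu_i$ and positive definite covariance matrices $\Sigma_i$. Each $\pi_i$ supplies an i.i.d. sequence $x_{i1},x_{i2},\dots$. These sequences and the observation $x_0$ to be classified are independent. All limits are taken as $p\to\infty$, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. Put
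$$\tau_i=\operatorname{tr}(\Sigma_i),\qquad \sigma_i=\{\operatorname{tr}(\Sigma_i^2)\}^{1/2}\ (\le\tau_i).$$
As in AY, we suppose throughout that $\tau_i\asymp p$ and $\|\mu_i-\mu_j\|^2=O(p)$. We keep their labels for assumptions and theorems.

**(A-i)** An observation from $\pi_i$ has the form $\mu_i+\Gamma_i y$, where $\Gamma_i\Gamma_i^T=\Sigma_i$ and the $q_i$-vector $y$ has mean zero and identity covariance matrix. The moments $E(y_a^4)$ are bounded by a constant. Also, $E(y_a^2y_b^2)=1$ and $E(y_ay_by_cy_{c'})=0$ whenever $a\notin\{b,c,c'\}$.

**(A-ii)** For all $i,j,l$: (a) $\operatorname{tr}(\Sigma_i^4)/\sigma_i^4\to0$; (b) $\operatorname{tr}(\Sigma_i\Sigma_l)\asymp\sigma_j^2$.

Let $\lambda_i$ be the largest eigenvalue of $\Sigma_i$. Since $\lambda_i^4\le\operatorname{tr}(\Sigma_i^4)$ and $\sigma_i^2\le\lambda_i\tau_i$, (A-ii)(a) implies
$$\lambda_i=o(\sigma_i)\quad\text{and}\quad\sigma_i=o(p).\tag{1.1}$$

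Write $\bar x_{it}$ and $S_{it}$ for the mean and the unbiased sample covariance matrix of the first $t$ observations from $\pi_i$. Given sample sizes $N_i\ge2$, put
$$T_i=\operatorname{tr}(S_{iN_i}),\qquad W_i=\frac{p\|x_0-\bar x_{iN_i}\|^2}{T_i}-\frac p{N_i}+p\log T_i .$$
The *geometric classifier* assigns $x_0$ to a class with the smallest $W_i$. For any rule, $e(i)$ denotes the probability of error when $x_0\in\pi_i$. The event that some $T_l$ vanishes is counted as an error; its probability tends to zero in every theorem below.

AY reach their main theorem in four steps.

1. They prove consistency by a first expansion of $W_j-W_i$.
2. They prove asymptotic normality by a second expansion, referring to the proof of Theorem 3 of Aoshima and Yata (2014) for the limit law.
3. For nonrandom sample sizes, they apply one result or the other according to the strength of the signal.
4. For two-stage sampling, they use the proof of Theorem 5 of Aoshima and Yata (2014) to place $N_i$ within $o(C_i^{1/2})$ of its target $C_i$. They then follow the proofs of Theorems 2.4 and 2.5 of Aoshima and Yata (2011).

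Aoshima and Yata (2019a) later studied general quadratic classifiers with nonrandom sample sizes. Aoshima and Yata (2019b) proved a related limit law by the martingale central limit theorem of McLeish (1974). We know of no other proof of the two-stage theorem.

In Section 2, we give one expansion that covers all signal strengths and allows random sample sizes. In Section 3, we deduce the main theorem from it. The proofs are in the Appendix. Beyond elementary probability, they use only Kolmogorov's inequality and the Berry–Esseen inequality. The procedure itself is unchanged, and we refer to AY for simulations and a data example.

## 2. ASYMPTOTIC PROPERTIES FROM A SINGLE EXPANSION

We allow any random sample sizes such that
$$N_l/n_l\to1\ \text{ in probability for some nonrandom integers } n_l\ge2,\quad l=1,\dots,k.\tag{2.1}$$
The $N_l$ may depend on the data in any way. Nonrandom sample sizes, bounded or not, are the case $N_l=n_l$.

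### 2.1. Expansion of the Classifier

For $i\ne j$, define
$$\Delta_{ij(2)}=\tau_i-\tau_j+\tau_j\log\frac{\tau_j}{\tau_i},\qquad \Delta_{ij*}=\|\mu_i-\mu_j\|^2+\Delta_{ij(2)},\qquad \Delta_{ij}=\frac{p\Delta_{ij*}}{\tau_j},$$
$$\rho_{ij}=\Big\{(\mu_i-\mu_j)^T\Sigma_i(\mu_i-\mu_j)+\frac{\sigma_i^2(\tau_i-\tau_j)^2}{\tau_i^2}\Big\}^{1/2}.$$
Since $\Delta_{ij(2)}=\int_{\tau_j}^{\tau_i}(t-\tau_j)t^{-1}dt\asymp(\tau_i-\tau_j)^2/p$, we have
$$\Delta_{ij}\asymp\Delta_{ji}\asymp\Delta_{ij*}\asymp\|\mu_i-\mu_j\|^2+(\tau_i-\tau_j)^2/p=O(p).\tag{2.2}$$

Fix $i\neq j$ and let $x_0\in\pi_i$. Suppressing the pair $(i,j)$, write $n=\min\{n_i,n_j\}$, $\sigma=\max\{\sigma_i,\sigma_j\}$ and
$$\varepsilon=\Big\{\sigma\Big(\frac{\sigma_i}{n_i}+\frac{\sigma_j}{n_j}\Big)\Big\}^{1/2},\qquad \eta=\rho_{ij}+\rho_{ji}+\varepsilon\Big(\frac1{n^{1/2}}+\frac\sigma p\Big).$$
Here $\varepsilon$ bounds the noise and $\eta$ bounds the remainder. The noise is
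$$\omega=(x_0-\mu_i)^T\{(\bar x_{in_i}-\mu_i)-(\bar x_{jn_j}-\mu_j)\},$$
which is formed with the *nonrandom* sample sizes. It has mean zero, and its standard deviation $s>0$ satisfies
$$s^2=\frac{\sigma_i^2}{n_i}+\frac{\operatorname{tr}(\Sigma_i\Sigma_j)}{n_j}\le\varepsilon^2\le\frac{2\sigma^2}{n}\le\sigma^2.\tag{2.3}$$

**Proposition 2.1.** *Assume (A-i), (2.1) and $\varepsilon=o(p)$. Then*
$$T_l=\tau_l+O_P(\varepsilon)\quad(l=i,j),\qquad \sigma|T_j/T_i-1|=O_P(\eta),\tag{2.4}$$
$$\frac{T_j}{p}(W_j-W_i)=\Delta_{ij*}+2\omega+O_P(\eta)+o_P(\varepsilon).\tag{2.5}$$

**Proposition 2.2.** *Assume (A-i), (A-ii)(a) and $n\to\infty$. Then $\omega=sZ+o_P(\varepsilon)$, where $Z$ converges in distribution to $N(0,1)$.*

**Remark 2.1.** Up to scaling, the bilinear term $\omega$ is the one used by AY. The cancellation of the first-order errors in $T_i$ and $T_j$ also appears in their (A.2)–(A.4). Here it follows from one observation: $\Delta_{ij(2)}$ is the maximum of $\tau_i(1-t)+\tau_j\log t$, and $T_j/T_i$ estimates the maximizer.

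**Remark 2.2.** Conditioning is a standard device in discriminant analysis. Li and Yao (2016), for example, condition on the training data. We condition on $x_0$, which turns $\omega$ into a sum of independent terms even though (A-i) does not make the coordinates of $y$ independent.

### 2.2. Consistency Property

In our notation, the conditions of AY read as follows.

**(A-iii)** $\rho_{ij}/\Delta_{ij}\to0$ for all $i\ne j$.

**(A-iv)** $\max\{\sigma_i^2,\sigma_j^2\}/(\min\{n_i,n_j\}\Delta_{ij}^2)\to0$ for all $i\ne j$.

**Theorem 2.1.** *Assume (A-i), (A-iii), (A-iv) and (2.1). Then $(W_j-W_i)/\Delta_{ij}\to1$ in probability when $x_0\in\pi_i$ and $j\ne i$. Hence the geometric classifier has $e(i)\to0$ for every $i$.*

### 2.3. Asymptotic Normality

The normalizing constant and the additional condition of AY are
$$\delta_{ij}=\frac{2p}{\tau_j}\Big\{\frac{\tau_j^2}{\tau_i^2}\Big(\frac{\sigma_i^2}{n_i}+\frac{\sigma_i^2}{2n_i(n_i-1)}\Big)+\frac{\operatorname{tr}(\Sigma_i\Sigma_j)}{n_j}+\frac{\sigma_j^2}{2n_j(n_j-1)}\Big\}^{1/2},$$

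**(A-v)** $\rho_{ij}/\delta_{ij}\to0$ for all $i\ne j$.

**Theorem 2.2.** *Assume (A-i), (A-ii), (A-v) and (2.1). Suppose that every $n_l\to\infty$ and that $\|\mu_i-\mu_j\|^2=o(p)$ for all $i\neq j$. Then, when $x_0\in\pi_i$ and $j\ne i$,*
$$\frac{W_i-W_j+\Delta_{ij}}{\delta_{ij}}\to N(0,1)\quad\text{in distribution}.$$
*Hence the geometric classifier has $e(i)\le\sum_{j\ne i}\Phi(-\Delta_{ij}/\delta_{ij})+o(1)$, where $\Phi$ is the standard normal distribution function.*

**Remark 2.3.** With $N_l=n_l$, these are Theorems 2.1 and 2.2 and Corollary 2.1 of AY. We include them for completeness. Section 3 uses only the two propositions.

## 3. CONTROL OF THE MISCLASSIFICATION RATES

Fix levels $\alpha_i\in(0,1/2)$, and let positive numbers $\Delta_{i*L}=o(\sigma_i)$ be given. The classes are required to be separated in the sense that
$$\min_{j\ne i}\min\{\Delta_{ij*},\Delta_{ji*}\}\ge\Delta_{i*L}\quad\text{for all } i=1,\dots,k.\tag{3.1}$$
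The sample sizes and the rule described below are those of AY.

### 3.1. Sample Size Determination

Define $z_i>0$ by $\Phi(-z_i)=\alpha_i/(k-1)$. The target sample sizes are
$$C_i=1+\frac{(z_i+\max_{j\ne i}z_j)^2\,\max_l\sigma_l}{\Delta_{i*L}^2}\;\sigma_i^{1/2}\Big(\sigma_i^{1/2}+\max_{j\ne i}\sigma_j^{1/2}\Big).\tag{3.2}$$
They diverge, because $C_i\ge z_i^2\sigma_i^2/\Delta_{i*L}^2$. Put
$$L_{ij}=\max\{\Delta_{i*L},\Delta_{j*L}\},\qquad \theta_{ij}=\frac{z_i-z_j}{z_i+z_j},\qquad h_{ij}=\frac{p\,\theta_{ij}L_{ij}}{\max\{T_i,T_j\}}.$$

**Misclassification rate adjusted classifier (MRAC).** Assign $x_0$ to $\pi_i$, where $i$ is the smallest index such that $W_i-W_j<h_{ij}$ for all $j>i$. For $i=k$ this requirement is empty.

**Theorem 3.1.** *Assume (A-i), (A-ii)(a), (A-iii) and (3.1). If (2.1) holds with $n_l\ge C_l$ for all $l$, then the MRAC satisfies*
$$\limsup_{p\to\infty}e(i)\le\alpha_i,\qquad i=1,\dots,k.\tag{3.3}$$

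**Remark 3.1.** Theorem 3.1 of AY is the case $N_l=n_l$, with (A-ii)(b) assumed in addition. The Bonferroni step in our proof, and the calculation that bounds the noise by means of (3.2), are theirs.

### 3.2. Two-Stage Procedure

The unknown $\sigma_i$ are estimated by the extended cross-data-matrix method of Yata and Aoshima (2013); see also Yata and Aoshima (2016, Section 3). For a sample $x_1,\dots,x_m$ with $m\ge4$, put $m'=\lceil m/2\rceil$, $m''=m-m'$ and $\kappa=(1-1/m')(1-1/m'')$. To each pair $r<t$, the method attaches a nonrandom partition of $\{1,\dots,m\}$ into a block of size $m'$ containing $r$ and a block of size $m''$ containing $t$. With block means $\bar x'_{rt}$ and $\bar x''_{rt}$, the estimator is
$$\hat\sigma^2=\frac1\kappa\binom m2^{-1}\sum_{r<t}a_{rt}^2,\qquad a_{rt}=(x_r-\bar x'_{rt})^T(x_t-\bar x''_{rt}).\tag{3.4}$$
The particular choice of partitions does not matter here. The procedure has two steps.

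1. Compute $\hat\sigma_i$ from the first $m_i\ge4$ observations of each $\pi_i$. Let $\hat C_i$ be (3.2) with every $\sigma_l$ replaced by $\hat\sigma_l$, and set
$$N_i=\max\{m_i,\lceil\hat C_i\rceil\}.\tag{3.5}$$
2. Draw $N_i-m_i$ further observations from each $\pi_i$, and apply the MRAC using all $N_i$ observations.

The main theorem is the following.

**Theorem 3.2.** *Assume (A-i), (A-ii)(a), (A-iii) and (3.1). If $m_i\to\infty$ for all $i$, then the MRAC with the sample sizes (3.5) satisfies (3.3).*

**Remark 3.2.** AY assume both parts of (A-ii), and they require
$$m_i\le C_i,\qquad \frac{C_i}{m_i^2}\to0,\qquad \frac{C_i}{m_i}\,\frac{\operatorname{tr}(\Sigma_i^4)}{\sigma_i^4}\to0.$$
The second condition forces $m_i\to\infty$, so Theorem 3.2 contains their theorem. For example, if every $\Sigma_i=I_p$ and $\Delta_{i*L}=p^{1/4}$, their conditions require $m_i/p^{1/4}\to\infty$. Theorem 3.2 also permits $m_i=\lceil\log p\rceil$.

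## A. APPENDIX

We use two classical inequalities (Feller, 1971, Chapters VII and XVI).

*Kolmogorov's inequality.* If $(M_t)$ is a square-integrable martingale, then for $a\le b$ and $x>0$,
$$P\Big(\max_{a\le t\le b}|M_t-M_a|\ge x\Big)\le\frac{E(M_b^2)-E(M_a^2)}{x^2}.$$

*Berry–Esseen inequality.* If $\xi_r$ are finitely many independent centered variables with total variance $V>0$, then
$$\sup_x\Big|P\Big(V^{-1/2}\sum_r\xi_r\le x\Big)-\Phi(x)\Big|\le6V^{-3/2}\sum_rE|\xi_r|^3.$$

We also need the usual moment bounds for models of this type (cf. Bai and Saranadasa, 1996). Let $K\ge3$ bound the fourth moments in (A-i). The variables $y_a^2-1$ and $y_ay_b$ $(a<b)$ are mutually uncorrelated. Hence, for symmetric $B$,
$$\operatorname{Var}(y^TBy)=\sum_aB_{aa}^2\{E(y_a^4)-1\}+2\sum_{a\ne b}B_{ab}^2\le(K-1)\operatorname{tr}(B^2).$$
Take $B=\Gamma_l^TA\Gamma_l$ with $A$ nonnegative definite, so that $\operatorname{tr}(B^2)\le\{\operatorname{tr}(B)\}^2$. A centered observation $w$ from $\pi_l$ then satisfies
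$$\operatorname{Var}(w^TAw)\le K\operatorname{tr}\{(A\Sigma_l)^2\},\qquad E\{(w^TAw)^2\}\le K\{\operatorname{tr}(A\Sigma_l)\}^2.\tag{A.1}$$

The next lemma is the standard argument for the theorem of Anscombe (1952), as given by Rényi (1957). See Sproule (1974) for U-statistics with a random index.

**Lemma A.1.** *Let $\nu\in\{1,2\}$. For each $p$, let $(M_t)$ be a martingale with $E(M_t^2)=c\binom t\nu$, where $c$ may depend on $p$, and put $\bar M_t=M_t/\binom t\nu$. Under (2.1), with $\beta=(c/n_l^\nu)^{1/2}$,*
$$\bar M_{N_l}=\bar M_{n_l}+o_P(\beta)=O_P(\beta).$$

*Proof.* If $c=0$, all the variables vanish. Otherwise, by (2.1), there are nonrandom integers $a\le n_l\le b$ with $b-a=o(n_l)$ and $P(a\le N_l\le b)\to1$. Then
$$E(M_b^2)-E(M_a^2)\le c(b-a)b^{\nu-1}=o(cn_l^\nu),$$
so Kolmogorov's inequality gives $M_{N_l}-M_{n_l}=o_P(\beta n_l^\nu)$. The claim follows because $\binom{N_l}\nu/\binom{n_l}\nu\to1$ in probability, $\binom{n_l}\nu\ge n_l^\nu/4$, and $E(\bar M_{n_l}^2)\le4\beta^2$. $\square$

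**Proof of Proposition 2.1.** Put $u=x_0-\mu_i$, $d=\mu_i-\mu_j$ and $w_{lr}=x_{lr}-\mu_l$. For $l=i,j$, let
$$v_l=\frac1{N_l}\sum_{r\le N_l}w_{lr},\qquad Q_l=\frac1{N_l}\sum_{r\le N_l}(\|w_{lr}\|^2-\tau_l),\qquad U_l=\binom{N_l}2^{-1}\sum_{r<t\le N_l}w_{lr}^Tw_{lt}.$$
Expanding the squares gives
$$T_l=\tau_l+Q_l-U_l,\qquad \|v_l\|^2-T_l/N_l=U_l.$$
Each statistic in the following table has the form $\bar M_{N_l}$ of Lemma A.1, for the filtration generated by $u,w_{l1},\dots,w_{lt}$. The second row uses (A.1).

| Statistic | $\nu$ | $c$ | Upper bound for $\beta$ |
|---|---|---|---|
| $u^Tv_l$ | 1 | $\operatorname{tr}(\Sigma_i\Sigma_l)$ | $\varepsilon$ |
| $Q_l$ | 1 | at most $K\sigma_l^2$ | $K^{1/2}\varepsilon$ |
| $U_l$ | 2 | $\sigma_l^2$ | $\varepsilon/n^{1/2}$ |
| $d^Tv_j$ | 1 | $d^T\Sigma_jd$ | $\rho_{ji}$ |

In particular, $T_l=\tau_l+O_P(\varepsilon)$. Put $R=T_j/T_i$ and $R_0=\tau_j/\tau_i$. Since $\varepsilon=o(p)$, we have $R=R_0+O_P(\varepsilon/p)$, and $R$ lies in a fixed compact subinterval of $(0,\infty)$ with probability tending to one. Moreover,
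$$\sigma|R-1|\le\sigma|\tau_i-\tau_j|/\tau_i+O_P(\sigma\varepsilon/p)=O_P(\eta).$$
This proves (2.4).

Let $D_l=\|x_0-\bar x_{lN_l}\|^2-T_l/N_l$. We have $\operatorname{Var}(\|u\|^2)\le K\sigma^2$ by (A.1), and $E\{(d^Tu)^2\}\le\rho_{ij}^2$. Together with Lemma A.1 and $\varepsilon\le\sigma$, these give
$$D_i=\|u\|^2-2u^Tv_i+U_i=\tau_i+O_P(\sigma),$$
$$\begin{aligned}D_j-D_i&=\|d\|^2+2u^T(v_i-v_j)+2d^T(u-v_j)+U_j-U_i\\&=\|d\|^2+2\omega+O_P(\eta)+o_P(\varepsilon).\end{aligned}\tag{A.2}$$

Since $W_l=p(D_l/T_l+\log T_l)$, we have the exact identity
$$\frac{T_j}p(W_j-W_i)=(D_j-D_i)+\{D_i(1-R)+T_j\log R\}.\tag{A.3}$$
Inside the braces, replace $D_i$ and $T_j$ by $\tau_i$ and $\tau_j$. The error is $O_P(\sigma)|R-1|=O_P(\eta)$. The result is $f(R)$, where $f(t)=\tau_i(1-t)+\tau_j\log t$. Now $f(R_0)=\Delta_{ij(2)}$, $f'(R_0)=0$ and $f''(t)=-\tau_j/t^2$. Therefore
$$f(R)=\Delta_{ij(2)}+O_P(\varepsilon^2/p)=\Delta_{ij(2)}+O_P(\eta).$$
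Substituting this and (A.2) into (A.3) proves (2.5). $\square$

**Proof of Proposition 2.2.** Given $u=x_0-\mu_i$, the variable $\omega$ is the sum of the independent centered terms $u^Tw_{ir}/n_i$ $(r\le n_i)$ and $-u^Tw_{jr}/n_j$ $(r\le n_j)$. Their total variance is
$$V=u^TAu,\qquad A=\Sigma_i/n_i+\Sigma_j/n_j.$$
Each term $\xi$ has $E(\xi^2\mid u)\le V/n$. By (A.1) for the matrix $uu^T$, it also has $E(\xi^4\mid u)\le K\{E(\xi^2\mid u)\}^2$. Summing over the terms,
$$\sum E(|\xi|^3\mid u)\le K^{3/4}\sum\{E(\xi^2\mid u)\}^{3/2}\le K^{3/4}V^{3/2}n^{-1/2}.$$
Put $Z=\omega/V^{1/2}$ when $u\ne0$, and let $Z$ be an independent $N(0,1)$ variable when $u=0$. In both cases $\omega=V^{1/2}Z$. Applying the Berry–Esseen inequality given $u$ and averaging over $u$, we obtain
$$\sup_x|P(Z\le x)-\Phi(x)|\le6K^{3/4}n^{-1/2}\to0.$$

Next, $E(V)=s^2$. By (A.1) and (1.1),
$$\operatorname{Var}(V)\le K\lambda_i^2\operatorname{tr}(A^2)\le K\lambda_i^2\Big(\frac{\sigma_i}{n_i}+\frac{\sigma_j}{n_j}\Big)^2=K\frac{\lambda_i^2}{\sigma^2}\,\varepsilon^4=o(\varepsilon^4).$$
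Thus $|V^{1/2}-s|\le|V-s^2|^{1/2}=o_P(\varepsilon)$, and $\omega=sZ+o_P(\varepsilon)$. $\square$

**Proof of Theorem 2.1.** By (2.2), (2.3), (A-iii) and (A-iv), both $\varepsilon$ and $\eta$ are $o(\Delta_{ij*})$, and $\varepsilon=o(p)$. Since $\omega=O_P(\varepsilon)$, the right side of (2.5) is $\Delta_{ij*}\{1+o_P(1)\}$. By (2.4), $T_j/\tau_j\to1$ in probability, which gives the first claim. A union bound gives the second. $\square$

**Proof of Theorem 2.2.** Under (A-ii), each of $\delta_{ij}$, $\delta_{ji}$, $s$ and $\varepsilon$ has exact order $\sigma/n^{1/2}=o(p)$. Hence (A-v) and (1.1) give $\eta=o(s)$. Since $\sigma|\tau_i-\tau_j|/p=O(\eta)=o(\sigma)$, we have $\tau_i/\tau_j\to1$. It follows that $\delta_{ij}=(2ps/\tau_j)\{1+o(1)\}$ and, by (2.2), that $\Delta_{ij*}=o(p)$.

By (2.4), $(T_j/p)\Delta_{ij}=\Delta_{ij*}+O_P(\varepsilon\Delta_{ij*}/p)=\Delta_{ij*}+o_P(s)$. The two propositions now yield
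$$\frac{T_j}p(W_j-W_i-\Delta_{ij})=2sZ+o_P(s),$$
so $(W_i-W_j+\Delta_{ij})/\delta_{ij}=-Z+o_P(1)$. Convergence of distribution functions to $\Phi$ is uniform, so a union bound gives the inequality for $e(i)$. $\square$

**Proof of Theorem 3.1.** If $x_0\in\pi_i$ is misclassified, then either the rule stops at some $j<i$, or it passes over $i$ because of some $j>i$. Since $h_{ji}=-h_{ij}$, both imply $W_j-W_i+h_{ij}\le0$. It suffices to bound the probability of this event by $\Phi(-z_i)+o(1)$ for each $j\ne i$.

Write $L=L_{ij}$ and $\theta=\theta_{ij}$. We have $L=o(\sigma)$, and $L\le\Delta_{ij*}$ by (3.1). For $l=i,j$, the inequality $n_l\ge C_l$ gives
$$\frac{\sigma\sigma_l}{n_l}\le\frac{L^2}{(z_i+z_j)^2}\cdot\frac{\sigma_l^{1/2}}{\sigma_i^{1/2}+\sigma_j^{1/2}}.$$
Adding the two bounds, we obtain
$$s\le\varepsilon\le L/(z_i+z_j)=O(\Delta_{ij*}).\tag{A.4}$$
Also, $n\to\infty$ and $\varepsilon\le\sigma=o(p)$. Thus both propositions apply, and $\eta=o(\Delta_{ij*})$ by (A-iii), (2.2) and (A.4).

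By (2.4) and $L=o(\sigma)$, we have $(T_j/p)h_{ij}=\theta L\min\{T_j/T_i,1\}=\theta L+O_P(\eta)$. Consequently,
$$\frac{T_j}p(W_j-W_i+h_{ij})=G+2sZ+o_P(\Delta_{ij*}),\qquad G=\Delta_{ij*}+\theta L.\tag{A.5}$$
The constant $\theta$ lies in $(-1,1)$. From $L\le\Delta_{ij*}$ and (A.4),
$$G\ge(1-|\theta|)\Delta_{ij*},\qquad G\ge(1+\theta)L=\frac{2z_iL}{z_i+z_j}\ge2z_is.$$
Fix $\gamma\in(0,1)$. By the first bound, the remainder in (A.5) is at most $\gamma G$ in absolute value with probability tending to one. On that event, the second bound shows that (A.5) can be nonpositive only if $Z\le-(1-\gamma)z_i$. Hence
$$\limsup_{p\to\infty}P(W_j-W_i+h_{ij}\le0)\le\Phi\{-(1-\gamma)z_i\}.$$
Letting $\gamma\downarrow0$ completes the proof. $\square$

**Proof of Theorem 3.2.** We first show that $\hat\sigma_l/\sigma_l\to1$ in probability. This is known (Yata and Aoshima, 2016, Lemma 3.3), but a direct proof is short. Apply (3.4) to the pilot sample from $\pi_l$, write $m=m_l$ and $w_r=w_{lr}$, and put $b_{rt}=w_r^Tw_t$.

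The covariance matrix of $x_r-\bar x'_{rt}$ and its cross-covariance with $w_r$ both equal $(1-1/m')\Sigma_l$. The analogous statement holds in the second block, which is independent of the first. Thus $E(a_{rt}^2)=E(a_{rt}b_{rt})=\kappa\sigma_l^2$, while $E(b_{rt}^2)=\sigma_l^2$. Therefore
$$E\{(a_{rt}-b_{rt})^2\}=(1-\kappa)\sigma_l^2=o(\sigma_l^2).$$
By the triangle and Markov inequalities, the root mean squares of the arrays $(a_{rt})$ and $(b_{rt})$ differ by $o_P(\sigma_l)$.

Two applications of (A.1) give $E(b_{rt}^4)\le KE\{(w_t^T\Sigma_lw_t)^2\}\le K^2\sigma_l^4$. Terms $b_{rt}^2$ with disjoint index pairs are independent, and a given pair meets at most a fraction $4/m$ of all pairs. The average of the $b_{rt}^2$ therefore has mean $\sigma_l^2$ and variance at most $4K^2\sigma_l^4/m$. Since $\kappa\to1$, it follows that $\hat\sigma_l/\sigma_l\to1$ in probability.

Finally, $C_i-1$ is nondecreasing in each $\sigma_l$ and homogeneous of degree two in $(\sigma_1,\dots,\sigma_k)$. Hence $\hat C_i/C_i\to1$ in probability. As $C_i\to\infty$, the sample sizes (3.5) satisfy (2.1) with $n_i=\max\{m_i,\lceil C_i\rceil\}\ge C_i$. Theorem 3.1 now gives (3.3). $\square$

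## REFERENCES

- Anscombe, F. J. (1952). Large-Sample Theory of Sequential Estimation, *Proceedings of the Cambridge Philosophical Society* 48: 600–607.
- Aoshima, M. and Yata, K. (2011). Two-Stage Procedures for High-Dimensional Data, *Sequential Analysis* 30: 356–399.
- Aoshima, M. and Yata, K. (2014). A Distance-Based, Misclassification Rate Adjusted Classifier for Multiclass, High-Dimensional Data, *Annals of the Institute of Statistical Mathematics* 66: 983–1010.
- Aoshima, M. and Yata, K. (2015). Geometric Classifier for Multiclass, High-Dimensional Data, *Sequential Analysis* 34: 279–294.
- Aoshima, M. and Yata, K. (2019a). High-Dimensional Quadratic Classifiers in Non-Sparse Settings, *Methodology and Computing in Applied Probability* 21: 663–682. arXiv:1503.04549.
- Aoshima, M. and Yata, K. (2019b). Distance-Based Classifier by Data Transformation for High-Dimension, Strongly Spiked Eigenvalue Models, *Annals of the Institute of Statistical Mathematics* 71: 473–503. arXiv:1710.10768.
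- Bai, Z. and Saranadasa, H. (1996). Effect of High Dimension: By an Example of a Two Sample Problem, *Statistica Sinica* 6: 311–329.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, second edition, New York: Wiley.
- Li, Z. and Yao, J. (2016). On Two Simple and Effective Procedures for High Dimensional Classification of General Populations, *Statistical Papers* 57: 381–405. arXiv:1501.01763.
- McLeish, D. L. (1974). Dependent Central Limit Theorems and Invariance Principles, *Annals of Probability* 2: 620–628.
- Rényi, A. (1957). On the Asymptotic Distribution of the Sum of a Random Number of Independent Random Variables, *Acta Mathematica Academiae Scientiarum Hungaricae* 8: 193–199.
- Sproule, R. N. (1974). Asymptotic Properties of U-Statistics, *Transactions of the American Mathematical Society* 199: 55–64.
- Stein, C. (1945). A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance, *Annals of Mathematical Statistics* 16: 243–258.
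- Yata, K. and Aoshima, M. (2013). Correlation Tests for High-Dimensional Data Using Extended Cross-Data-Matrix Methodology, *Journal of Multivariate Analysis* 117: 313–331.
- Yata, K. and Aoshima, M. (2016). High-Dimensional Inference on Covariance Structures via the Extended Cross-Data-Matrix Methodology, *Journal of Multivariate Analysis* 151: 151–166. arXiv:1503.06492.
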